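# Expert Advice with Costly Observations Made Before Acting

Claude

*Autonomous unpublished manuscript*

## Abstract

A system that pays several workers or language models for answers can read those answers before it acts. The regret bounds of Reyzin, Saha and Wu [2026] for experts with observation costs do not use this opportunity. We determine how far it can improve them. There are $K$ experts with known prices $p_1\ge\dots\ge p_K$ of sum $P$, a known horizon $T$, and an oblivious adversary. The benchmark is the best single expert, who pays its own price. Let

$$\Psi=\sqrt{PT}+\max_{1\le r<K}\min\Big\{\sqrt{rT},\ (r\,p_r\,p_{r+1})^{1/3}T^{2/3}\Big\}.$$

If the learner sees the losses it has bought and keeps the smallest, the minimax expected regret is $\Theta(\min\{T,PT,\Psi\})$ for every price vector with $p_1\le 1/4$. If it sees only predictions and combines them under squared loss on $[0,1]$, the regret is $\Theta(\min\{T,\Psi+\log K\})$ for every price vector with $p_1\le 1/32$. All constants are universal. The lower bounds allow the learner to buy experts one at a time within a round. The upper bounds need only one batch of purchases per round; they come from minimax duality and do not give efficient algorithms.

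## 1 INTRODUCTION

A second answer to a task has two uses. It helps to evaluate the worker or model that produced it, and it can improve the answer submitted now. For example, a coding system can test several purchased programs and return the best, and a forecaster can average several purchased forecasts.

Reyzin et al. [2026] study the first use. In each round their learner buys a set $S_t$ of experts, commits to one of them, and then sees the losses of those in $S_t$. Its loss plus payments is compared with the loss plus price of the best single expert. For a common price $p$ and $T\ge K$, their bounds are, up to logarithmic factors,

$$\min\big\{\sqrt{KT},\ \sqrt T+(Kp)^{1/3}T^{2/3}\big\}.\tag{1}$$

For unequal prices, their upper bound substitutes the largest price for $p$.

We keep their payments and benchmark, and let the learner use its purchases in the current round. A few *free* consultations per round are known to remove the dependence on $T$ in several models. Once consultations have prices, the adversary can arrange that an extra opinion is never worth more than it costs. We find the regret that remains, as a function of the whole price vector.

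### 1.1 RELATED WORK

**Paid Observations.** Seldin et al. [2014] introduced bandits with paid observations, including arm-dependent costs. There, as in Reyzin et al. [2026], purchased feedback affects only later decisions.

**Probing Before Acting.** Bhaskara et al. [2023] and Falck and Orton [2022] give the learner the best of a fixed number of free probes and compare it with a single arm; see also Guan [2026]. Our selection game is a priced, adversarial version of the AllProbe model of Bhaskara et al. Bacchiocchi et al. [2026] study a budget of $k$ queries that reveal the best arm. They bound variances by the gain from a query, use low-variance instances in a lower bound, and show that correlated rewards force regret $\Omega(\sqrt{T-k})$. Our proofs use relatives of all three ideas.

**Aggregating Limited Advice.** Saad and Blanchard [2023] obtain horizon-independent regret for exp-concave losses from two free experts per round. We use their midpoint inequality. Estimating differences of losses appears there and in Thune and Seldin [2018]. Hiding such differences behind common noise goes back to Gerchinovitz and Lattimore [2016].

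**Costly Search.** Gatmiry et al. [2024] and Elumar et al. [2025] charge for probes but compare with the best probing policy. For Pandora's box, that benchmark forces linear regret on adversarial inputs [Gatmiry et al., 2024].

**Bayesian Methods.** Our upper bound builds on information-directed sampling [Russo and Van Roy, 2014], its combination with minimax duality [Bubeck et al., 2015], and square-root potentials [Lattimore and Szepesvári, 2019].

**Main Contributions.** To our knowledge, the following rates are new even for equal prices.

- **Lower Bounds for Each Price Vector.** For prices at most $1/4$, a learner with a perfect verifier and sequential purchases still has regret $\Omega(\min\{T,PT,\Psi\})$ on i.i.d. data (Theorem 4). For prices at most $1/32$, every squared-loss aggregator has worst-case regret $\Omega(\min\{T,\Psi+\log K\})$ (Theorem 5).
- **Matching Upper Bounds.** Both rates are attained with no logarithmic gap by learners that buy one batch per round (Corollary 3). In these price ranges, sequential purchasing improves the minimax regret by at most a constant factor.
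- **The Limit of Improvement.** For equal prices in these ranges and $T\ge K$, the $T^{2/3}$ term of (1) has $p$ replaced by $p^2$. The bandit rate becomes unavoidable at $p\asymp(K/T)^{1/4}$ instead of $(K/T)^{1/2}$ (Corollary 6).

## 2 PROBLEM SETTING

There are $K\ge2$ experts and $T\ge1$ rounds. In round $t$ the learner buys a nonempty set $S_t\subseteq[K]$, pays $p(S_t):=\sum_{i\in S_t}p_i$, and suffers a loss $\widehat\ell_t$. We consider two games.

- In the **selection game**, the data are loss vectors $\ell_t\in[0,1]^K$. Buying expert $i$ reveals $\ell_t(i)$, and $\widehat\ell_t=\min_{i\in S_t}\ell_t(i)$.
- In the **aggregation game**, the data are predictions $y_{i,t}\in[0,1]$ and outcomes $y_t\in[0,1]$, with $\ell_t(i)=(y_{i,t}-y_t)^2$. Buying $i$ reveals $y_{i,t}$. The learner then predicts any $\widehat y_t\in[0,1]$, sees $y_t$, and suffers $\widehat\ell_t=(\widehat y_t-y_t)^2$.

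A *batch* learner chooses $S_t$ at once. A *sequential* learner sees the result of each purchase before deciding whether and whom to buy next. Every batch learner is also a sequential learner, and both kinds may randomize.

**Assumption 1** (Known prices; oblivious data). *The prices $1\ge p_1\ge\dots\ge p_K\ge0$ and the horizon are known to the learner. The data are chosen before play, independently of the learner's randomness.*

This assumption is in force throughout. The regret is

$$R_T:=\sum_{t=1}^T\big(\widehat\ell_t+p(S_t)\big)-\min_{i\in[K]}\sum_{t=1}^T\big(\ell_t(i)+p_i\big).$$

Define $P:=\sum_ip_i$ and

$$\psi_r:=\min\big\{\sqrt{rT},\,(rp_rp_{r+1})^{1/3}T^{2/3}\big\},\qquad \Psi:=\sqrt{PT}+\max_{1\le r<K}\psi_r .$$

Since $rp_r\le P$ and $p_{r+1}\le P$,

$$\Psi\le\sqrt{PT}+(PT)^{2/3}\le2\max\{1,PT\}.\tag{2}$$

## 3 MINIMAX REGRET

We first state the upper bounds, which hold for all prices in $[0,1]$.

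### 3.1 WARM-UP: BASELINES AND PAIRS

**Lemma 1.** *(i) A batch learner can guarantee $R_T\le T$ in either game, and $R_T\le PT$ in the selection game.*

*(ii) In either game, a learner that has bought $i$ and $j$ can guarantee*

$$\widehat\ell_t\le\tfrac12\big(\ell_t(i)+\ell_t(j)\big)-\tfrac1{16}\big(\ell_t(i)-\ell_t(j)\big)^2 .$$

*Proof.* For (i), follow the cheapest expert, or buy everyone. For (ii) in the selection game, use $\min\{a,b\}=\frac12(a+b)-\frac12|a-b|$. In the aggregation game, the midpoint has loss $\frac12(\ell_t(i)+\ell_t(j))-\frac14(y_{i,t}-y_{j,t})^2$, and $|\ell_t(i)-\ell_t(j)|\le2|y_{i,t}-y_{j,t}|$. ∎

Part (ii) suggests the rate for a common price $p$. If two nearly optimal experts have mean squared loss difference much larger than $p$, buying both beats the benchmark. Otherwise, comparing $K$ experts to accuracy $\varepsilon$ takes about $Kp/\varepsilon^2$ paired purchases, each costing an extra $p$. Balancing $Kp^2/\varepsilon^2$ against $\varepsilon T$ gives $K^{1/3}(pT)^{2/3}$.

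### 3.2 A LEARNER FOR ADVERSARIAL LOSSES

**Theorem 2** (Adversarial regret bound). *Let $0<\varepsilon\le1$ and $D\ge\max\{P,\varepsilon\}$. Suppose that*

$$rp_rp_{r+1}\le\varepsilon D\quad\text{for every integer } r \text{ with } D<r<K.\tag{3}$$

*Put $\Lambda=0$ if $p_K\ge\varepsilon$, and $\Lambda=\log K$ otherwise. In either game, some batch learner satisfies*

$$\mathbb E[R_T]\le2\varepsilon T+C\,(D/\varepsilon+\Lambda)$$

*on all data, for a universal constant $C$.*

The proof is in Appendix A.1. Against a given prior, the learner usually buys the set with the least expected cost. It evaluates the $\lfloor D\rfloor$ most expensive experts by buying them alone. It evaluates the others relative to an *anchor*, the one among them that would be best if all prices were doubled. This anchor is cheap, and its loss differences with the others are small.

**Corollary 3.** *There are batch learners with*

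$$\mathbb E[R_T]=\begin{cases}O(\min\{T,PT,\Psi\})&\text{in the selection game},\\ O(\min\{T,\Psi+\log K\})&\text{in the aggregation game}.\end{cases}$$

The proof is in Appendix A.2.

## 4 LOWER BOUND ANALYSIS

We now show that Corollary 3 cannot be improved, even by sequential learners. For random data, let $\bar R$ be the learner's expected total cost minus the least expected total cost of a single expert. Then $\bar R\le\mathbb E[R_T]$.

### 4.1 A LOWER BOUND FOR SELECTION

**Theorem 4** (Lower bound with a perfect verifier). *Assume $p_1\le1/4$. For every sequential learner in the selection game, there is a distribution on $\{0,\frac12,1\}^K$ such that i.i.d. loss vectors from it give*

$$\bar R\ge c\min\{T,PT,\Psi\},$$

*for a universal constant $c>0$.*

*Proof of Theorem 4.* If $P=0$, take all losses equal to $1$. Assume $P>0$.

We build two families, each with a base instance $0$ and alternatives $j$. Write $\mathbb P_j$, $\mathbb E_j$ and $\bar R_j$ for the law of the transcript, the expectation and the regret under instance $j$. The transcript includes the learner's randomness. By Pinsker's inequality, any function $N\in[0,T]$ of the transcript satisfies

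$$\mathbb E_0N\le T/4\ \text{ and }\ D_{\rm KL}(\mathbb P_0\|\mathbb P_j)\le1/8\quad\Longrightarrow\quad\mathbb E_jN\le T/2.\tag{4}$$

**First family: rare successes.** Let $\varepsilon=\min\{1/4,\sqrt{P/T}\}$ and $d_i=\min\{p_i,\varepsilon\}$. In each round, $\ell(i)=1-X_i$ for independent $X_i\sim\text{Bernoulli}(b_i)$. In the base instance, $b_K=p_K$ and $b_i=p_i-d_i$ for $i<K$. Alternative $j<K$ changes $b_j$ to $p_j+\varepsilon$. Let $N_j$ count the rounds in which $j$ is bought.

The learner's cost in a round is at least $1+\sum_{i\in S_t}(p_i-X_i)$. The event $i\in S_t$ is independent of $X_i$, since it is decided before $X_i$ is seen. Expert $K$ has mean cost $1$, and under alternative $j$ expert $j$ has mean cost $1-\varepsilon$. Hence

$$\bar R_0\ge\sum_{j<K}d_j\,\mathbb E_0N_j,\qquad \bar R_j\ge\varepsilon\,(T-\mathbb E_jN_j).$$

As $p_j+\varepsilon\le1/2$, the chain rule and Lemma 7 give

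$$D_{\rm KL}(\mathbb P_0\|\mathbb P_j)\le\frac{8\varepsilon^2}{p_j+\varepsilon}\,\mathbb E_0N_j .$$

If some $j<K$ has $\mathbb E_0N_j\le\min\{T/4,\,(p_j+\varepsilon)/(64\varepsilon^2)\}$, then (4) gives $\bar R_j\ge\varepsilon T/2$. Otherwise, using $d_j(p_j+\varepsilon)\ge p_j\varepsilon$,

$$\bar R_0\ge\frac1{64}\sum_{j<K}\min\{\varepsilon T,\,p_jT,\,p_j/\varepsilon\}\ge\frac1{128}\min\{\varepsilon T,\,PT,\,P/\varepsilon\}.$$

The last step uses $\sum_{j<K}p_j\ge P/2$ and the subadditivity of $x\mapsto\min\{\varepsilon T,xT,x/\varepsilon\}$. In both cases, some instance has

$$\bar R\ge\tfrac1{512}\min\{T,PT,\sqrt{PT}\}.\tag{5}$$

**Second family: rare successes behind common noise.** Let $r$ maximize $\psi_r$. Put $a=p_{r+1}$, and now set $\varepsilon=\psi_r/T$, so that

$$\varepsilon^2T\le r,\qquad\varepsilon^3T\le rp_ra\le Pa.\tag{6}$$

If $\varepsilon=0$ or $\varepsilon>a/8$, then (6) gives $\psi_r\le\sqrt{8PT}$, and (5) proves the theorem. Assume $0<\varepsilon\le a/8$.

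Call the experts $1,\dots,r+1$ *active*. All others always have loss $1$. In each round, draw $Z$ uniformly from $\{\frac12,1\}$. Given $Z$, draw independent Bernoulli variables $X_i$ for the active experts, with means

$$b_i(Z)=2p_i-a-4\varepsilon\sigma_i\mathbf 1\{Z=1\},$$

and set $\ell(i)=Z-X_i/2$. In the base instance, $\sigma_{r+1}=0$ and $\sigma_i=1$ for $i\le r$. Alternative $j\le r$ changes $\sigma_j$ to $-1$.

In every instance, $b_i(Z)\in[p_i/2,1/2]$. Active expert $i$ has mean cost $\theta+\varepsilon\sigma_i$, where $\theta=3/4+a/2<1$.

*The cost of extra purchases.* Let $F$ be the first active expert bought in a round, if there is one. Inactive losses are constant, so the existence and identity of $F$ are independent of that round's draws. If no active expert is bought, the learner's cost is at least $1>\theta$. Otherwise it is at least

$$\ell(F)+p_F+\sum_{i\text{ active, bought after }F}(p_i-X_i/2).$$

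Whether $i$ is bought after $F$ is determined by the past, the learner's randomness, $Z$, and $(X_{i'})_{i'\ne i}$. Given these, the mean of $p_i-X_i/2$ is

$$a/2+2\varepsilon\sigma_i\mathbf 1\{Z=1\}\ge a/4 .$$

So each further active purchase adds at least $a/4$ to this bound in expectation, however it is chosen.

Let $N_j$ now count the rounds with $F=j$. Let $M_j$ count the rounds in which $j$ and at least one other active expert are bought. A round with $n\ge2$ active purchases has $n-1\ge n/2$ of them after the first. Therefore

$$\bar R_0\ge\sum_{j\le r}\Big(\varepsilon\,\mathbb E_0N_j+\frac a8\,\mathbb E_0M_j\Big),\qquad\bar R_j\ge\varepsilon\,(T-\mathbb E_jN_j).\tag{7}$$

*The information in a purchase.* For the analysis, insert $Z$ into the transcript just after the learner commits to a second active purchase in a round. Only three kinds of entry have different conditional laws under $\mathbb P_0$ and $\mathbb P_j$. We bound each divergence by Lemma 7, noting that $b_j(1)$ changes by $8\varepsilon$.

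1. *The loss $\ell(j)$, when $F=j$.* Its mass at $0$ is unchanged. Its masses at $\frac12$ and $1$ are at least $1/4$ and change by $4\varepsilon$. The divergence is at most $128\varepsilon^2$.
2. *The value $Z$, when $F=j$.* It is determined unless $\ell(j)=\frac12$. In that case $Z=1$ has probability $b/(b+s)$, where $b=b_j(1)$ and $s=1-b_j(\frac12)\in[\frac12,1]$. This probability lies in $[p_j/3,1/2]$ and is $2$-Lipschitz in $b$. The divergence is at most $(16\varepsilon)^2/(p_j/6)=1536\varepsilon^2/p_j$.
3. *The loss $\ell(j)$, when $j$ is bought after $F$.* Here $Z$ is already in the transcript. The divergence is at most $(8\varepsilon)^2/(p_j/4)=256\varepsilon^2/p_j$.

There are $N_j$ entries of the first kind and $M_j$ of the other two kinds together. Since $p_j\ge p_r$, the chain rule gives

$$D_{\rm KL}(\mathbb P_0\|\mathbb P_j)\le128\varepsilon^2\,\mathbb E_0N_j+\frac{1536\varepsilon^2}{p_r}\,\mathbb E_0M_j.\tag{8}$$

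Let $c_0=10^{-5}$ and suppose $\bar R_0\le c_0\varepsilon T$. By (7), some $j\le r$ has both

$$\mathbb E_0N_j\le\frac{c_0T}{r}\qquad\text{and}\qquad\mathbb E_0M_j\le\frac{8c_0\varepsilon T}{ar}.$$

By (6) and (8), the divergence is then at most $12416\,c_0<1/8$. Now (4) and (7) give $\bar R_j\ge\varepsilon T/2$.

Thus some instance has $\bar R\ge c_0\psi_r$. Together with (5), this proves the theorem. ∎

### 4.2 A LOWER BOUND FOR AGGREGATION

An aggregator can sometimes beat every prediction it has bought. We prevent this by giving the experts nested information about the outcome.

**Theorem 5** (Lower bound for squared loss). *Assume $p_1\le1/32$. For every sequential learner in the aggregation game, there is an oblivious distribution of the data with*

$$\mathbb E[R_T]\ge c\min\{T,\Psi+\log K\},$$

*for a universal constant $c>0$.*

*Proof of Theorem 5.* Take a selection instance with prices $8p_i$ and losses $\lambda_t(i)\in\{0,\frac12,1\}$. In each round, draw fresh independent uniform signs $\xi_1,\xi_2$ and set

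$$y_t=\frac12+\frac{\xi_1+\xi_2}4,\qquad y_{i,t}=\begin{cases}y_t,&\lambda_t(i)=0,\\ \frac12+\frac{\xi_1}4,&\lambda_t(i)=\frac12,\\ \frac12,&\lambda_t(i)=1.\end{cases}$$

Given $\lambda_t$, expert $i$ has expected squared loss $\lambda_t(i)/8$. A selection learner can simulate the aggregator by drawing the signs itself and making the same purchases.

Condition on the past, on $\lambda_t$, and on the aggregator's randomness. The event $\min_{S_t}\lambda_t=1$, and the prediction made on it, depend on neither sign. The event $\min_{S_t}\lambda_t=\frac12$, and the prediction made on it, do not depend on $\xi_2$. Each unseen sign contributes variance $1/16$, so

$$\mathbb E\,\widehat\ell_t\ge\tfrac18\,\mathbb E\min_{i\in S_t}\lambda_t(i).$$

The aggregator's $\bar R$ is therefore at least one eighth of the simulator's. Since $P$ and $\Psi$ increase with the prices, Theorem 4 gives regret $\Omega(\min\{T,PT,\Psi\})$.

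For the logarithmic term we use the classical halving construction [Cesa-Bianchi and Lugosi, 2006]. Let $n=\min\{T,\lfloor\log_2K\rfloor\}\ge1$. In the first $n$ rounds, the outcomes are fair bits and every bit string is predicted by some expert. The learner loses at least $1/4$ per round in expectation, while a perfect expert pays at most $1/32$.

In the remaining rounds, use the construction above with $\lambda_t(i)=1-X_i$ and independent $X_i\sim\text{Bernoulli}(8p_i)$. Every expert has mean cost $1/8$. By the accounting for the first family in Theorem 4, the learner has mean cost at least $1/8$. Hence $\mathbb E[R_T]\ge7n/32$.

Finally, (2) gives $\min\{T,\Psi\}\le2\min\{T,PT,\Psi\}+2$. The larger of the two lower bounds is thus $\Omega(\min\{T,\Psi+\log K\})$. ∎

**Corollary 6.** *Under the price restrictions of Theorems 4 and 5, the rates of Corollary 3 are minimax optimal up to universal constants, for both batch and sequential learners. In particular, for $T\ge K$ and a common price $p\le1/4$, the minimax regret of the selection game is of order*

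$$\begin{cases}KpT,&p\le\frac1{KT},\\ \sqrt{KpT},&\frac1{KT}\le p\le\frac KT,\\ K^{1/3}(pT)^{2/3},&\frac KT\le p\le(\frac KT)^{1/4},\\ \sqrt{KT},&p\ge(\frac KT)^{1/4}.\end{cases}$$

*For aggregation with $p\le1/32$, add $\log K$.*

The proof is in Appendix B.

The largest price does not determine the regret. In the selection game with $1/T\le p\le1/4$, one expert of price $p$ among any number of free experts gives regret of order $\sqrt{pT}$. Two such experts give order $\min\{\sqrt T,(pT)^{2/3}\}$.

## 5 CONCLUSION

Using purchased advice immediately can improve the rates of Reyzin et al. [2026] by polynomial factors, and $\Psi$ describes the limit of that improvement. Its first term comes from experts whose rare successes just repay their prices. Its second comes from common noise that the learner must pay to cancel.

Two questions remain open. One is to attain these rates efficiently. The other is to treat prices close to the range of the losses. Some restriction on prices is needed for our lower bounds: with prices $(1,0)$, following the free expert has regret at most zero.

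---

# SUPPLEMENTARY MATERIAL

## A APPENDIX FOR SECTION 3

### A.1 PROOF OF THEOREM 2

Round all data to a uniform grid, fine enough that the regret changes by at most $\varepsilon T$. In the aggregation game, restrict the learner's predictions to the grid of half that mesh, so that Lemma 1(ii) still applies. Both players now have finitely many deterministic strategies. By von Neumann's minimax theorem, it suffices to obtain expected regret $\varepsilon T+C(D/\varepsilon+\Lambda)$ against each known prior on data sequences.

Fix a prior, and let $J$ be the best expert in hindsight, with ties broken by index. Fix a round and condition on the history. Write $\ell_i=\ell_t(i)$, $q(G)=\mathbb P(J\in G)$ and $q_j=q(\{j\})$.

**Step 1: gaps control second moments.** Let $c(S)$ be $p(S)$ plus the least expected loss achievable in this round after buying $S$. Let $S^*$ minimize $c$, and define

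$$e(S)=c(S)-c(S^*),\qquad\gamma_i=\mathbb E\ell_i+p_i-c(S^*)+\varepsilon\in[\varepsilon,3],\qquad\Gamma=\sum_iq_i\gamma_i\ge\varepsilon .$$

We call $e(S)$ the *excess* of $S$. Since a purchase can be ignored,

$$e(\{i\})\le\gamma_i,\qquad e(\{i,j\})\le\gamma_i+p_j,\qquad e(S^*\cup U)\le p(U).\tag{9}$$

Lemma 1(ii) and $c(\{i,j\})\ge c(S^*)$ give

$$\mathbb E(\ell_i-\ell_j)^2\le8\,(\gamma_i+p_i+\gamma_j+p_j).\tag{10}$$

For a set $G$ and a random variable $f$, let

$$\delta(G,f)=q(G)\,\mathbb Ef-\mathbb E[f\,\mathbf 1\{J\in G\}].$$

This is additive in $G$, linear in $f$, and zero when $G=[K]$. A learner that buys a randomly chosen set $S$ and responds optimally has expected regret in this round equal to

$$\mathbb Ee(S)+\sum_j\delta(\{j\},\ell_j)-\Gamma+\varepsilon.\tag{11}$$

**Step 2: decomposition into tests.** Let $n_0=\min\{K,\lfloor D\rfloor\}$ and $A=\{n_0+1,\dots,K\}$. Partition $A$ into

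$$A_1=\{j\in A:\gamma_j\le p_j\},\quad A_2=\{j\in A:\varepsilon\le p_j<\gamma_j\},\quad L=\{j\in A:p_j<\varepsilon\}.$$

When the relevant sets are nonempty, choose

$$k\in\arg\min_{j\in A}(\gamma_j+p_j),\qquad g\in\arg\min_{j\in A}\gamma_j,\qquad u\in\arg\min_{j\in L}\gamma_j .$$

Expert $k$ is the anchor. For $b\ge0$, let $B_b=[K]\cap[2^b,2^{b+1})$. For $j\in B_b$, put $w_j=\sqrt{q_j\,q(B_b)/2^b}$.

A *test* is a pair $(G,f)$ from the following table. It carries three numbers $\gamma,V,\omega$ and a set to purchase.

| Row | $G$ | $f$ | $\gamma$ | $V$ | $\omega$ | Purchase |
|---|---|---|---|---|---|---|
| 1 | $\{j\}$, $j\le n_0$ | $\ell_j$ | $\gamma_j$ | $3$ | $w_j$ | $\{j\}$ |
| 2 | $\{j\}$, $j\in A_1$ | $\ell_j-\ell_k$ | $\gamma_j$ | $4p_j$ | $w_j$ | $\{j,k\}$ |
| 3 | $\{j\}$, $j\in A_2$ | $\ell_j-\ell_k$ | $\gamma_j$ | $4\gamma_j$ | $\sqrt{q_jp_j/D}$ | $S^*\cup\{j,k\}$ |
| 4 | $\{j\}$, $j\in L$ | $\ell_j-\ell_u$ | $\gamma_j$ | $4\gamma_j$ | $\sqrt{q_jp_j/D}+q_j\varepsilon/D$ | $S^*\cup\{j,u\}$ |
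| 5 | $L$ | $\ell_u-\ell_k$ | $\gamma_u$ | $4\gamma_u$ | $\sqrt{q(L)}$ | $S^*\cup\{u,k\}$ |
| 6 | $A$ | $\ell_k-\ell_g$ | $\gamma_g$ | $2(\gamma_g+p_g)$ | $\sqrt{q(A)}$ | $\{g,k\}$ |
| 7 | $A$ | $\ell_g$ | $\gamma_g$ | $3$ | $\sqrt{q(A)}$ | $\{g\}$ |

Discard every test with $q(G)=0$, $G=[K]$ or $f\equiv0$, since these have $\delta=0$. By additivity and linearity,

$$\sum_j\delta(\{j\},\ell_j)=\sum_{\rm tests}\delta(G,f).$$

By (10) and the choices of $k$ and $u$, every test satisfies $|f|\le1$, $\mathbb Ef^2\le8V$ and $\gamma\le V$. Moreover $\sum_{\rm tests}q(G)\gamma\le4\Gamma$, because rows 1–4 together contribute at most $\Gamma$, as does each of the other rows.

Set $\alpha=1/240$ and $\kappa=\alpha\varepsilon/D$. Each test will be run with probability

$$\rho=\frac{\kappa\,q(G)\,V}{\omega\,\gamma}.$$

Let $h$ be the squared Hellinger distance between the law of $f$ and its law given $J\in G$. By Lemma 8 and the AM–GM inequality,

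$$\delta(G,f)\le q(G)\big(2\sqrt{8Vh}+h\big)\le q(G)\Big(\frac\gamma8+\frac{65Vh}\gamma\Big).$$

Summing over the tests gives

$$\sum_j\delta(\{j\},\ell_j)\le\frac\Gamma2+\frac{65}\kappa\sum_{\rm tests}\rho\,\omega\,h.\tag{12}$$

**Step 3: the tests are affordable.** Allocate disjoint subintervals of $[0,1]$ as follows. Each test in rows 1, 2, 5, 6 and 7 gets its own interval of length $\rho$. Row 3 gets one interval whose length is its largest $\rho$, and each of its tests occupies an initial segment of its own length. Row 4 is treated like row 3.

The learner draws a uniform point, runs all tests whose segments contain it, and buys the union of their sets. If there are none, it buys $S^*$. We bound the total length and the expected excess row by row, using (9) and $\kappa D=\alpha\varepsilon$.

Put $z_j=q_j/w_j$, with $z_j=0$ if $q_j=0$. Then $z_j\le\sqrt j$, and Cauchy–Schwarz gives $\sum_{j\in B_b}z_j\le2^b$. Hence $\sum_{j\le n}z_j\le2n$ for all $n$. Summation by parts gives

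$$\sum_{j\le n}z_jx_j\le2\sum_{j\le n}x_j\qquad\text{whenever }x_1\ge\dots\ge x_n\ge0.\tag{13}$$

*Row 1.* Here $\rho_j=3\kappa z_j/\gamma_j$. The length is at most $6\kappa n_0/\varepsilon\le6\alpha$. The excess is at most $6\kappa n_0\le6\alpha\varepsilon$.

*Row 2.* Here $\rho_j=4\kappa z_jp_j/\gamma_j$. By (13), the length is at most $8\kappa P/\varepsilon\le8\alpha$. We claim that

$$p_k\sum_{j\in A_1\setminus\{k\}}z_jp_j\le17\varepsilon D.\tag{14}$$

Assume the sum is nonempty, and let $n=\max(A_1\cup\{k\})\ge n_0+2$. Either $n=k$ or $p_k\le\gamma_n+p_n\le2p_n$, so $p_k\le2p_n$ in both cases. For $j\ge n_0+2$, condition (3) gives

$$p_j^2\le p_{j-1}p_j\le2\varepsilon D/j .$$

By (13), these indices contribute to (14) at most

$$2\sqrt{2\varepsilon D/n}\cdot\sqrt{2\varepsilon D}\cdot2\sum_{j\le n}j^{-1/2}\le16\varepsilon D .$$

If $j=n_0+1$ occurs in the sum, then $k>j$, and its term is at most $j\,p_jp_{j+1}\le\varepsilon D$. This proves (14). The excess is therefore at most

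$$\sum_j\rho_j(\gamma_j+p_k)\le8\kappa P+68\kappa D\le76\alpha\varepsilon .$$

*Row 3.* Here $\rho_j=4\kappa\sqrt{q_jD/p_j}\le4\alpha\sqrt{q_j\varepsilon/D}$, so the length is at most $4\alpha$. The excess is at most $\sum_j\rho_jp_j+p_k\max_j\rho_j$. The sum is at most $4\kappa\sqrt{DP}\le4\alpha\varepsilon$ by Cauchy–Schwarz. For $j\in A_2$ we have $p_k\le\min\{2\gamma_j,D\}\le\sqrt{2\gamma_jD}$, so

$$p_k\rho_j\le4\alpha\sqrt{2q_j\gamma_j\varepsilon}\le6\alpha\Gamma .$$

The excess is thus at most $10\alpha\Gamma$.

*Row 4.* Here $\rho_j\le4\alpha$, $\rho_jp_j\le4\kappa\sqrt{q_jp_jD}$ and $p_u<\varepsilon$. The length is at most $4\alpha$ and the excess at most $8\alpha\varepsilon$.

*Row 5.* The length is at most $4\kappa\le4\alpha$. The excess is at most $4\kappa P\le4\alpha\varepsilon$.

*Row 6.* This row and the next are present only if $A\ne[K]$, which forces $D\ge1$. The length is at most $2\kappa(1+p_g/\gamma_g)\le4\alpha$. As $g\ne k$, condition (3) gives $p_gp_k\le p_{n_0+1}p_{n_0+2}\le\varepsilon D$. The excess is at most

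$$2\kappa(1+p_g/\gamma_g)(\gamma_g+p_k)\le2\kappa(5+D)\le12\alpha\varepsilon .$$

*Row 7.* The length is at most $3\kappa/\gamma_g\le3\alpha$. The excess is at most $3\kappa\le3\alpha\varepsilon$.

The total length is at most $33\alpha<1$, so the rule is well defined. Since $\varepsilon\le\Gamma$,

$$\mathbb Ee(S)\le119\alpha\Gamma\le\Gamma/2.\tag{15}$$

**Step 4: a bounded potential pays for the information.** The sets $A$, $L$ and $B_b$ do not depend on the round. Define

$$\Phi(q)=\sum_jw_j+\sum_b\sqrt{\frac{q(B_b)}{2^b}}+\sum_j\sqrt{\frac{q_jp_j}D}+\sqrt{q(L)}+\sqrt{q(A)}+\frac\varepsilon D\sum_{j\in L}q_j\log\frac1{q_j}.$$

By Cauchy–Schwarz, the first three sums are at most $1$, $\sqrt2$ and $1$. Hence $0\le\Phi\le6+\varepsilon\Lambda/D$.

Fix a purchased set. Let $\nu$ be the law of the round's feedback, $\nu_G$ its law given $J\in G$, and $q'$ the next posterior. On feedback $o$, Bayes' rule gives $q'(G)=q(G)\nu_G(o)/\nu(o)$. For sets of positive mass, it follows that

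$$\mathbb E\sqrt{q'(G)q'(G')}=\sqrt{q(G)q(G')}\,\big(1-\tfrac12H^2(\nu_G,\nu_{G'})\big),$$

$$\mathbb E\Big[q'_j\log\frac1{q'_j}\Big]=q_j\log\frac1{q_j}-q_jD_{\rm KL}(\nu_{\{j\}}\|\nu).$$

The first identity includes the case $G'=[K]$, and sets of mass zero keep mass zero. So no term of $\Phi$ increases in expectation.

When a test in rows 3–7 is run, the terms of $\Phi$ corresponding to its weight $\omega$ decrease in expectation by at least $\frac12\omega H^2(\nu_G,\nu)$. For row 4 this uses $H^2\le D_{\rm KL}$. Tests that are run together use distinct terms.

A test in rows 1–2 is run alone. If its expert $j$ lies in $B_b$, then $w_j\le\sqrt{q(B_b)/2^b}$. By the triangle inequality for $H$, these two terms of $\Phi$ together decrease in expectation by at least

$$\tfrac12w_j\big(H^2(\nu_{\{j\}},\nu_{B_b})+H^2(\nu_{B_b},\nu)\big)\ge\tfrac14w_jH^2(\nu_{\{j\}},\nu).$$

Whenever a test is run, the feedback determines its $f$, so $h\le H^2(\nu_G,\nu)$. Averaging over the learner's choice gives

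$$\sum_{\rm tests}\rho\,\omega\,h\le4\big(\Phi(q)-\mathbb E\Phi(q')\big).\tag{16}$$

By (11), (12), (15) and (16), the expected regret of the round is at most

$$\varepsilon+\frac{260}\kappa\big(\Phi(q)-\mathbb E\Phi(q')\big).$$

Summing over rounds gives at most $\varepsilon T+\frac{260}\alpha(6D/\varepsilon+\Lambda)$, as required. ∎

### A.2 PROOF OF COROLLARY 3

Suppose $\varepsilon T\ge\max\{1,\Psi\}$, and put $D_0=\varepsilon^2T$. Then $D_0\ge\max\{P,\varepsilon\}$. If $D_0<r<K$, then $\sqrt{rT}>\varepsilon T\ge\psi_r$. So $\psi_r$ equals the second term in its definition, and

$$rp_rp_{r+1}\le\varepsilon^3T=\varepsilon D_0.\tag{17}$$

**Aggregation.** Take $\varepsilon=(\Psi+1)/T$. If $\varepsilon>1$, Lemma 1(i) suffices. Otherwise, Theorem 2 with $D=D_0$ gives regret $O(\Psi+\log K)$. Use the better of this learner and the one from Lemma 1(i).

**Selection.** Lemma 1(i) gives $\min\{T,PT\}$, which suffices if $PT\le1$ or $\Psi\ge T$. Otherwise take $\varepsilon=\Psi/T\in[1/T,1]$. It remains to obtain regret $O(\varepsilon T)$.

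Place each expert of price at most $\varepsilon$ in its own bundle. Merge two bundles whenever their combined price is at most $\varepsilon$. At the end, at most one bundle has price at most $\varepsilon/2$.

Treat each bundle as one expert of nominal price $\varepsilon$, whose loss is the minimum over its members. A learner for this new game can be simulated at no greater cost. The benchmark increases by at most $\varepsilon T$. If only one expert remains, we are done.

Otherwise, the new prices $p'_i$ are all at least $\varepsilon$, and their sum satisfies

$$P'\le2P+\varepsilon\le3D_0=:D.$$

If $p'_{r+1}=\varepsilon$, then $rp'_rp'_{r+1}\le\varepsilon P'\le\varepsilon D$. If $p'_{r+1}>\varepsilon$, both prices are original prices with their original ranks, and (17) applies for $r>D$. Thus (3) holds. Theorem 2 with $\Lambda=0$ gives regret $O(\varepsilon T+D/\varepsilon)=O(\Psi)$. ∎

## B APPENDIX FOR SECTION 4

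### B.1 PROOF OF COROLLARY 6

The first statement combines Corollary 3 with Theorems 4 and 5. For a common price, $P=Kp$ and $\psi_r$ is largest at $r=K-1\ge K/2$. Hence

$$\Psi\asymp\sqrt{KpT}+\min\{\sqrt{KT},\,K^{1/3}(pT)^{2/3}\},$$

which is $O(T)$ when $T\ge K$.

If $PT\le1$, then $\min\{T,PT,\Psi\}=PT$. If $PT\ge1$, this minimum is of order $\Psi$ by (2). The term $K^{1/3}(pT)^{2/3}$ overtakes $\sqrt{KpT}$ at $p=K/T$, and reaches $\sqrt{KT}$ at $p=(K/T)^{1/4}$. This gives the four cases.

For aggregation, note that $\log K\le T$, and that $\Psi\le2$ in the first case. ∎

## C INFORMATION-THEORETIC TOOLS

For distributions on a finite set, let $H^2(\mu,\nu)=\sum_x(\sqrt{\mu(x)}-\sqrt{\nu(x)})^2$. Lemma 7 collects standard facts; see, for example, Tsybakov [2009, Chapter 2].

**Lemma 7.** *The distance $H$ is a metric and does not increase when a common map is applied to both distributions. Moreover,*

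$$H^2(\mu,\nu)\le D_{\rm KL}(\mu\|\nu)\le\sum_x\frac{(\mu(x)-\nu(x))^2}{\nu(x)},\qquad\|\mu-\nu\|_{\rm TV}\le\sqrt{\tfrac12D_{\rm KL}(\mu\|\nu)} .$$

*The last inequality is Pinsker's. For Bernoulli laws with means $x$ and $y$, the divergence is at most $(x-y)^2/(y(1-y))$. For laws of a finite sequence, the divergence is the expected sum, under the first law, of the conditional divergences of its entries (the chain rule).*

**Lemma 8.** *If $|f|\le1$, then $\mathbb E_\mu f-\mathbb E_\nu f\le2\sqrt{\mathbb E_\mu f^2}\,H(\mu,\nu)+H^2(\mu,\nu)$.*

*Proof.* Pointwise, $\mu-\nu=2\sqrt\mu(\sqrt\mu-\sqrt\nu)-(\sqrt\mu-\sqrt\nu)^2$. Multiply by $f$ and sum. Apply Cauchy–Schwarz to the first term and $|f|\le1$ to the second. ∎
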